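# Gap-free Bounds and Certificates for Canonical Angles from Repeated Randomized Subspace Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the canonical angles between the true and the computed singular subspaces of the randomized SVD require the true singular values or a spectral gap. We ask whether comparing independent runs of the algorithm can replace this information, and show that it can. For every matrix, target rank, oversampling, number of power iterations, and unitarily invariant norm, the expected distance from the truncated output to the true subspace lies between 1/2 and 12 times the expected distance between two runs. For mean squared Frobenius distances, we find the sharp upper bound whenever the disagreement is below 1/2, and deduce that the matrix jackknife controls the whole error, bias included. We also show that $N$ runs certify any candidate subspace that they agree with: its error is at most 1.02 times the largest observed distance, except with probability $(2/3)^N$. No singular value, gap, or dimension appears in these bounds.

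## 1. Introduction

The randomized SVD [6] is widely used to approximate the leading singular subspaces $U_k,V_k$ of a large matrix $A$. It draws a Gaussian matrix $\Omega$ with $l\ge k$ columns, projects $A$ onto the range of $(AA^*)^qA\Omega$, and computes an SVD $\hat U_l\hat\Sigma_l\hat V_l^*$ of the projection. The user then keeps the first $k$ columns $\hat U_k,\hat V_k$.

Dong, Martinsson, and Nakatsukasa [3] study the resulting canonical angles. Their starting point is that the angles are *space-agnostic*: their distribution depends on $A$ only through its singular values. Rerunning the algorithm on a diagonal matrix with the same spectrum therefore gives unbiased estimates. Since that spectrum is unknown, they substitute the computed singular values, a step supported by experiments.

One matrix with exactly the right spectrum is always available, namely $A$. Rerunning on $A$ does not reveal the angles to the true subspace, but it does reveal the angles between the runs. *If independent runs agree with each other, must they agree with the truth?*

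Space-agnosticism alone does not imply this. An algorithm that returned $\hat u_2$ in place of $\hat u_1$ would be space-agnostic, often reproducible, and wrong. When the gap $\sigma_k-\sigma_{k+1}$ is smaller than the error in the computed singular values, truncation could conceivably make such a mistake consistently. We prove that it does not.

### 1.1. Our Contributions

**A sin Θ theorem without a gap.** For every fixed $k$-dimensional subspace $W$ and every unitarily invariant norm, Theorem 3.1 gives
$$\|\sin\angle(U_k,W)\|\le 12\,\mathbb E\|\sin\angle(\hat U_k,W)\|.$$
The distance to a fresh run thus takes the place of the classical ratio of residual to gap.

**A sharp relation between error and variance.** Let $\mathcal E$ be the mean squared Frobenius error and $\mathcal V$ the mean squared disagreement of two runs. Theorem 4.1 gives $\mathcal V/2\le\mathcal E\le4\mathcal V$. When $\mathcal V<1/2$, it gives $\mathcal E\le(1-\sqrt{1-2\mathcal V})/2$, which is attained for every $\mathcal V\in(0,1/2)$. As a consequence, a leave-one-out statistic from a single run bounds the error in expectation.

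**Posterior certificates.** Theorem 5.1 turns a few runs into a finite-sample confidence bound that is valid for every matrix. The bound is comparable to the actual errors of the runs. Section 6 gives matrices on which it tends to zero while the residual-based bound of [3], supplied with the exact spectrum, stays above 0.98.

### 1.2. Related Work

Prior bounds on canonical angles appear in [3, 11], and Wang and Townsend [12] derive the exact distribution of the largest angle for the untruncated range finder. These results are functions of the true spectrum. Posterior bounds [2, 3, 10, 13] use residuals and a gap that involves true singular values.

Resampling avoids the spectrum. Lopes, Erichson, and Mahoney [9] justify a bootstrap asymptotically for a different, sketch-and-solve SVD. Closest to our aim, Epperly and Tropp [4] prove that a matrix jackknife overestimates the variance of a randomized output on average. They propose it as a diagnostic for computed eigenspaces and leave the estimation of bias to future work. Small variance is necessary for accuracy. Our results show that for leading singular subspaces it is also sufficient.

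Chen et al. [1, Thm. 2.1] show that the mean projector onto the *untruncated* range is diagonal in the singular basis, with correctly ordered entries. This gives a quick route to bounds in expectation when $l=k$. Fan et al. [5, Thm. 2] use sign symmetry to diagonalize the mean of a truncated PCA projector. They point out that its entries might be misordered, and exclude this by assuming that the mean is already within $1/2$ of the true projector. Our main technical step, Lemma A.2, controls the ordering for the truncated randomized SVD with no accuracy assumption.

We borrow three other ideas. Reflecting a subspace to double its angles goes back to the sin 2Θ theorem [2]. Obtaining coverage from a few symmetrically distributed replicates is the principle behind [8]. Disagreement between runs has been used as a proxy for classification error in [7].

Section 2 sets up the problem. Sections 3, 4, and 5 treat bounds in expectation, mean square estimates, and certificates, respectively. Section 6 compares with residual-based bounds, and Appendix A proves the two lemmas used throughout.

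## 2. Problem Setup

### 2.1. Notation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Let $A\in\mathbb F^{m\times n}$ have rank $r$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>r$. We assume $1\le k\le l<r$ and $\sigma_k>\sigma_{k+1}$, so that $U_k$ and $V_k$ are well defined. The size of this gap plays no role.

We identify an orthonormal basis $W$ with its span and write $P_W$ for the orthogonal projector. The symbol $\|\cdot\|$ denotes any fixed unitarily invariant norm, with matrices padded by zeros as needed. The canonical angles are $\angle_1\le\dots\le\angle_k$. For subspaces of equal dimension,
$$\|\sin\angle(W_1,W_2)\|=\|(I-P_{W_1})P_{W_2}\|.$$
This is a metric, and for the spectral norm it equals $\|P_{W_1}-P_{W_2}\|_2$.

### 2.2. Randomized SVD as a Rayleigh–Ritz Method

A *run* draws a standard Gaussian $\Omega\in\mathbb F^{n\times l}$, forms $X=(AA^*)^qA\Omega$ with $q\ge0$, and computes the SVD $XX^\dagger A=\hat U_l\hat\Sigma_l\hat V_l^*$.

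We treat left and right subspaces in one model. Let $B=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$ and $F=\operatorname{diag}(f_1,\dots,f_d)\succeq0$ satisfy $\operatorname{rank}F\ge l$ and
$$\lambda_i>\lambda_j,\qquad f_i>f_j\qquad\text{whenever } i\le k<j. \tag{2.1}$$
Let $G\in\mathbb F^{d\times l}$ be standard Gaussian and $\mathcal X=\operatorname{range}(FG)$. The compression of $B$ to $\mathcal X$ has eigenvalues (Ritz values) $\hat\lambda_1\ge\dots\ge\hat\lambda_l$. Write $\mathcal X=\mathcal Y\oplus\mathcal Z$, where $\mathcal Y$ is spanned by the first $k$ Ritz vectors and $\mathcal Z$ by the others. By Lemma A.1, this splitting is almost surely unique.

- In the left singular basis, $\mathcal Y=\hat U_k$ for $\lambda_j=\sigma_j^2$ and $f_j=\sigma_j^{2q+1}$.
- In the right singular basis, $\mathcal Y=\hat V_k$ for $\lambda_j=-\sigma_{\min(j,r)}^{-2}$ and $f_j=\sigma_j^{2q+2}$. Indeed, $\hat V_l=A^*\hat U_l\hat\Sigma_l^{-1}$ spans the range of $A^*X$, and $\hat V_l^*(A^*A)^\dagger\hat V_l=\hat\Sigma_l^{-2}$.

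We state results for left subspaces and prove them in the model, so **they all hold for right subspaces too**. The three theorems use only (2.1). They therefore also cover Chebyshev or rational filtering of a Hermitian matrix, provided the fixed filter is larger in modulus on the top $k$ eigenvalues than on the rest.

### 2.3. Projectors

Let $\Pi_i$ project onto the first $i$ coordinates, so that $\Pi_k$ is the true projector, and let $P=P_{\mathcal Y}$. A diagonal sign matrix $D$ commutes with $B$ and $F$, and $DG$ has the law of $G$. Hence
$$DPD\overset{d}{=}P,\qquad\text{and so}\qquad \bar P:=\mathbb EP=\operatorname{diag}(p_1,\dots,p_d). \tag{2.2}$$

Given $i\le k$, we split $\mathcal Y$ orthogonally into
$$\mathcal Y'=\mathcal Y\cap\ker\Pi_{i-1},\qquad \mathcal Y''=\operatorname{range}(P\Pi_{i-1}).$$
Call the projectors $P'$ and $P''$, and put $p_j''=\mathbb EP''_{jj}$. The index $i$ will be clear from context. We have
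$$\|(I-\Pi_{i-1})P''\|\le\|(I-P)\Pi_{i-1}\|. \tag{2.3}$$
To see this, note that $(I-P)\Pi_{i-1}=(I-P'')\Pi_{i-1}$ and $\dim\mathcal Y''\le i-1$. Up to zeros, the singular values on the left are the sines of the angles between $\mathcal Y''$ and $\operatorname{range}\Pi_{i-1}$. Those on the right are the same sines together with $i-1-\dim\mathcal Y''$ ones.

## 3. Gap-free Bounds under Arbitrary Oversampling

A subspace that is close to the output on average is close to the truth.

**Theorem 3.1.** *For every fixed $k$-dimensional subspace $W$,*
$$\|\sin\angle(U_k,W)\|\le12\,\mathbb E\|\sin\angle(\hat U_k,W)\|. \tag{3.1}$$
*Consequently, if $\hat U_k^{(1)}$ is an independent copy of $\hat U_k$, then*
$$\tfrac12\,\mathbb E\|\sin\angle(\hat U_k,\hat U_k^{(1)})\|\le\mathbb E\|\sin\angle(U_k,\hat U_k)\|\le12\,\mathbb E\|\sin\angle(\hat U_k,\hat U_k^{(1)})\|. \tag{3.2}$$

The proof rests on Lemma A.2(a), which states that for $i\le k<j$,
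$$p_j\le p_i+p_i''+p_j''\le 2p_i+p_j''. \tag{3.3}$$
By (2.3), the terms $p_i''$ and $p_j''$ are controlled by the error in the first $i-1$ directions. Thus an unwanted direction cannot be strongly preferred to the *first* wanted direction that is missed.

*Proof of Theorem 3.1.* Let $\delta=\mathbb E\|\sin\angle(\mathcal Y,W)\|$. By convexity of the norm,
$$\|(I-P_W)\bar P\|\le\delta,\qquad\|(I-\bar P)P_W\|\le\delta.$$
Let $i$ be the first index in $\{1,\dots,k\}$ with $p_i<1/4$, and set $i=k+1$ if there is none. Then $\Pi_{i-1}$ equals $\bar P$ times a diagonal matrix of spectral norm at most 4, so
$$\|(I-P_W)\Pi_{i-1}\|\le4\delta.$$
If $i=k+1$, this proves (3.1). Otherwise,
$$\mathbb E\|(I-P)\Pi_{i-1}\|\le\mathbb E\|(I-P)P_W\|+\|(I-P_W)\Pi_{i-1}\|\le5\delta.$$

Let $\Delta$ be the diagonal part of $\mathbb E[(I-\Pi_k)P''(I-\Pi_k)]$. Taking the diagonal does not increase a unitarily invariant norm, so (2.3) gives $\|\Delta\|\le5\delta$. For $j>k$, the $j$th entry of the diagonal matrix $I-\bar P+\Delta$ is $1-p_j+p_j''$. By (3.3), this is at least $1-2p_i>1/2$. Therefore
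$$\|(I-\Pi_k)P_W\|\le2\|(I-\bar P+\Delta)P_W\|\le2(\delta+5\delta),$$
which is (3.1).

The upper bound in (3.2) follows by conditioning on $W=\hat U_k^{(1)}$. The lower bound is the triangle inequality. ∎

Since $\angle_i(U_k,\hat U_l)\le\angle_i(U_k,\hat U_k)$, our upper bounds also apply to the untruncated angles emphasized in [3]. Those angles admit a simpler and stronger comparison, which is useful when $k$ falls inside a cluster of singular values.

**Proposition 3.2.** *For every fixed $k$-dimensional $W$, every $i\le k$, and every $\theta\in(0,\pi/2)$,*
$$\mathbb P\{\angle_i(W,\hat U_l)<\theta\}\le\mathbb P\{\angle_i(U_k,\hat U_l)<\theta\}.$$

*Proof.* Here $f_1\ge\dots\ge f_d$. Put $c=\cos^2\theta$ and $K_W=F(P_W-cI)F$. The event on the left says that $G^*K_WG$ has at least $i$ positive eigenvalues. By rotational invariance of $G$, its probability depends only on the eigenvalues $\kappa_1\ge\dots\ge\kappa_d$ of $K_W$, and it is nondecreasing in each of them.

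Since $K_W\preceq(1-c)F^2$, we have $\kappa_a\le(1-c)f_a^2$ for $a\le k$. Since $K_W+cF^2$ has rank at most $k$, we have $\kappa_{k+a}\le-cf_{d+1-a}^2$ for $1\le a\le d-k$. All of these are equalities when $P_W=\Pi_k$. ∎

## 4. Sharp Mean Square Estimates

For the Frobenius norm, the relation between error and disagreement can be made sharp. Define
$$\mathcal E=\mathbb E\|\sin\angle(U_k,\hat U_k)\|_F^2,\qquad\mathcal V=\mathbb E\|\sin\angle(\hat U_k,\hat U_k^{(1)})\|_F^2.$$
Note that $\mathcal V=k-\operatorname{tr}\bar P^2=\mathbb E\|P-\bar P\|_F^2$ is the variance of the computed projector.

**Theorem 4.1.** *We always have $\mathcal V/2\le\mathcal E\le4\mathcal V$. If $\mathcal V<1/2$, then*
$$\mathcal E\le\frac{1-\sqrt{1-2\mathcal V}}2. \tag{4.1}$$
*For every $\mathcal V\in(0,1/2)$, equality holds in (4.1) for some $2\times2$ matrix with $k=l=1$.*

In particular, $\mathcal E=\mathcal V/2+O(\mathcal V^2)$ uniformly over all matrices and parameters. The hypothesis of (4.1) concerns only a quantity that can be sampled.

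*Proof.* Put $x_a=1-p_a$ for $a\le k$. Since $\operatorname{tr}\bar P=k$,
$$\mathcal E=\sum_{a\le k}x_a=\sum_{j>k}p_j,\qquad \mathcal V=\underbrace{\sum_{a\le k}x_a(1-x_a)}_{\mathcal V_1}+\underbrace{\sum_{j>k}p_j(1-p_j)}_{\mathcal V_2}.$$
Hence
$$0\le2\mathcal E-\mathcal V=\sum_{a\le k}x_a^2+\sum_{j>k}p_j^2\le2\mathcal E^2, \tag{4.2}$$
which gives the lower bound.

Fix $i\le k$. Squaring (2.3) in the Frobenius norm and taking expectations gives $\sum_{b\ge i}p_b''\le\sum_{a<i}x_a$. With (3.3), this yields
$$\max_{j>k}p_j\le p_i+\sum_{a<i}x_a,\qquad\sum_{j>k}(p_j-2p_i)_+\le\sum_{a<i}x_a. \tag{4.3}$$

**The general upper bound.** For $t\in(0,1)$, we claim that
$$\sum_{j>k}(p_j-2t)_+\le\sum_{a\le k}x_a\mathbf 1\{p_a>t\}.$$
If $p_a>t$ for all $a\le k$, the right side is $\mathcal E$ and the claim is clear. Otherwise, apply (4.3) at the first $i$ with $p_i\le t$. Integrating over $t$ gives $\frac14\sum_{j>k}p_j^2\le\mathcal V_1$. Thus $\mathcal E=\mathcal V_2+\sum_{j>k}p_j^2\le4\mathcal V$.

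**The sharp bound.** Let $y=\max_{j>k}p_j$ and $g(z)=z(3/2-z)$, so that $g\ge1/2$ on $[1/2,1]$. Each of the following cases forces $\mathcal V\ge1/2$.

1. If $y>1/2$ and all $x_a\le1/2$, then $\mathcal V\ge\mathcal E/2+y(1-y)\ge g(y)$.
2. If $y\le1/2$ and some $x_i>1/2$, then $\mathcal V\ge x_i(1-x_i)+\mathcal E/2\ge g(x_i)$.
3. If $y>1/2$ and $i$ is the first index with $x_i>1/2$, then (4.3) gives $\sum_{a<i}x_a\ge x_i+y-1$. Hence
$$\mathcal V\ge\tfrac12(x_i+y-1)+x_i(1-x_i)+y(1-y)=g(x_i)+g(y)-\tfrac12.$$

So if $\mathcal V<1/2$, then $y$ and all the $x_a$ are at most $1/2$, which gives $\mathcal E\le\mathcal V<1/2$. On this range, the inequality $2\mathcal E(1-\mathcal E)\le\mathcal V$ from (4.2) is equivalent to (4.1).

For a $2\times2$ matrix with $k=l=1$, the last inequality in (4.2) is an equality. As $\sigma_2/\sigma_1$ ranges over $(0,1)$, $\mathcal E$ moves continuously from 0 to $1/2$. ∎

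A single run also gives an estimate. For $l>k$, let $\hat U_k^{(-s)}$ be the output when column $s$ of $\Omega$ is deleted. It is determined by $X$ and $X^*A$, so it needs no further products with $A$.

**Corollary 4.2.** *Let $l>k$ and $\mathcal J=\mathbb E\sum_{s=1}^l\|\sin\angle(\hat U_k,\hat U_k^{(-s)})\|_F^2$. Then*
$$\sqrt{\mathcal E}\le(c+l^{-1/2})\sqrt{\mathcal J},$$
*where $c=\sqrt8$ in general and $c=\sqrt{1+4\mathcal J}$ if $\mathcal J<1/4$.*

*Proof.* Let $\mathcal E_-$ and $\mathcal V_-$ refer to $l-1$ columns, and let $P^{(-s)}$ be the leave-one-out projectors, with average $P^{(\cdot)}$. We use [4, Thm. 3.2], a consequence of the Efron–Stein inequality. It states that the variance of a permutation-invariant matrix function of $l-1$ i.i.d. inputs is at most the expected sum of squared Frobenius deviations of its $l$ leave-one-out replicates from their average. Thus
$$\mathcal V_-\le\mathbb E\sum_s\|P^{(-s)}-P^{(\cdot)}\|_F^2\le\mathbb E\sum_s\|P^{(-s)}-P\|_F^2=2\mathcal J.$$
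Theorem 4.1 gives $\mathcal E_-\le8\mathcal J$. For $\mathcal J<1/4$, it gives $\mathcal E_-\le(1-\sqrt{1-4\mathcal J})/2\le\mathcal J+4\mathcal J^2$. Finally, the triangle inequality in $L^2$ and exchangeability give $\sqrt{\mathcal E}\le\sqrt{\mathcal E_-}+\sqrt{\mathcal J/l}$. ∎

## 5. Posterior Certificates from Repeated Runs

We now bound the error of one particular subspace $W$. It may come from an earlier run or from any other method.

**Algorithm 5.1 (Certificate for canonical angles).**
*Input:* $A$, a $k$-dimensional subspace $W$, a unitarily invariant norm $\|\cdot\|$, and parameters $l,q,N$.

1. Compute $N$ runs $\hat U_k^{(1)},\dots,\hat U_k^{(N)}$, independent of each other and of $W$.
2. If $\|\sin\angle(W,\hat U_k^{(s)})\|_2>1/6$ for some $s$, return $\hat\delta=\infty$.
3. Otherwise return $\hat\delta=1.02\max_s\|\sin\angle(W,\hat U_k^{(s)})\|$.

**Theorem 5.1.** *For every $A$ and $W$,*
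$$\mathbb P\{\|\sin\angle(U_k,W)\|\le\hat\delta\}\ge1-(2/3)^N.$$
*Conversely, if $W$ and all $N$ runs are within $1/12$ of $U_k$ in the metric $\|\sin\angle\|_2$, then*
$$\hat\delta\le1.02\Big(\|\sin\angle(U_k,W)\|+\max_s\|\sin\angle(U_k,\hat U_k^{(s)})\|\Big).$$

Twelve runs give 99% confidence. The factor 1.02 cannot be replaced by a number below 1, because the runs can be arbitrarily more accurate than $W$.

*Proof.* The converse is the triangle inequality. For the first statement, fix $W$, let $\Theta=\angle(U_k,W)$, and put $\beta=0.17$. This constant satisfies
$$(1-\beta^2)^{-1/2}<1.02,\qquad\beta^2(1-\beta^2)>\tfrac1{36},\qquad(\beta+\tfrac16)^2<\tfrac18.$$

**Case 1: $\|\sin\Theta\|_2\le\beta$.** Let $D=2\Pi_k-I$ and $h=\|\sin\Theta\cos\Theta\|$, so that $\|\sin\Theta\|\le1.02h$. The matrix $K=W^*\Pi_kW$ has eigenvalues $\cos^2\Theta$, and $(I-P_W)\Pi_kW$ has Gram matrix $K-K^2$. Hence
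$$\|\sin\angle(W,DW)\|=2\|(I-P_W)\Pi_kW\|=2h.$$
It follows that $\|\sin\angle(W,\mathcal Y)\|+\|\sin\angle(DW,\mathcal Y)\|\ge2h$. By (2.2), the two terms have the same law, so the first is smaller than $h$ with probability at most $1/2$. The certificate can fail only if this happens in all $N$ runs, which has probability at most $2^{-N}$.

**Case 2: $\|\sin\Theta\|_2>\beta$.** It suffices to show that
$$\alpha:=\mathbb P\{\|P-P_W\|_2\le1/6\}\le2/3,$$
since then $\hat\delta$ is finite with probability at most $(2/3)^N$. We may assume $\alpha>1/2$.

*The subspace $W$ is close to a coordinate subspace.* Let $\Pi$ be any coordinate projector and $D=2\Pi-I$. By (2.2), with positive probability both $P$ and $DPD$ lie within $1/6$ of $P_W$. Thus $\|P_W-DP_WD\|_2\le1/3$, which means that
$$\|\Pi P_W(I-\Pi)\|_2\le1/6. \tag{5.1}$$
Since $P_W^2=P_W$, every principal submatrix $K$ of $P_W$ then satisfies $K-K^2\preceq I/36$. Each eigenvalue of $K$ is therefore *low* (at most $\beta^2$) or *high* (at least $1-\beta^2$).

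*It misses a wanted direction.* The leading $k\times k$ block has smallest eigenvalue $1-\|\sin\Theta\|_2^2<1-\beta^2$, which must be low. Let $i\le k$ be minimal such that the leading $i\times i$ block has a low eigenvalue. If $(P_W)_{ii}$ were high, then (5.1) and Weyl's inequality would make every eigenvalue of this block at least $1-\beta^2-1/6>\beta^2$. So $(P_W)_{ii}$ is low. Together with the minimality of $i$, this gives
$$\|P_We_i\|_2\le\beta,\qquad\|(I-P_W)\Pi_{i-1}\|_2\le\beta.$$

*It nearly contains an unwanted direction.* The block on the indices $k+1,\dots,d$ has largest eigenvalue $\|\sin\Theta\|_2^2>\beta^2$, which must be high. Let $j>k$ be minimal such that the block on $k+1,\dots,j$ has a high eigenvalue. If $(P_W)_{jj}$ were low, every eigenvalue of this block would be at most $\beta^2+1/6<1-\beta^2$. Hence $\|(I-P_W)e_j\|_2\le\beta$.

*The output cannot do both too often.* The indices $i$ and $j$ depend only on $W$. On the event $\|P-P_W\|_2\le1/6$, the three bounds just obtained hold with $P$ in place of $P_W$ and $\beta+1/6$ in place of $\beta$. Using (2.3), on this event
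$$P_{ii}\le\tfrac18,\qquad P_{jj}\ge\tfrac78,\qquad P''_{jj}\le\|(I-\Pi_{i-1})P''\|_2^2\le\tfrac18.$$
Lemma A.2(b) now gives
$$0\le\mathbb E\min\{1,\,2P_{ii}-P_{jj}+P''_{jj}\}\le-\frac\alpha2+(1-\alpha),$$
so $\alpha\le2/3$. ∎

## 6. Comparison with Residual-based Bounds

The certificate can succeed where residual-based bounds are uninformative, even if those bounds are given the exact spectrum.

**Example 6.1.** Take $\mathbb F=\mathbb R$, $k=1$, $q=0$, $\zeta=0.99$, and
$$A=\operatorname{diag}\big(1,\ \sqrt\zeta,\ l^{-1}I_{l^3}\big).$$
All limits below are in probability and in spectral norm as $l\to\infty$.

Split $X=A\Omega$ into its first two rows $X_1$ and the remainder $X_2$. Standard Gaussian concentration gives $X_1X_1^*/l\to\operatorname{diag}(1,\zeta)$ and $X_2^*X_2/l-I\to0$. By the Woodbury identity, the leading $2\times2$ block of $I-XX^\dagger$ is
$$\big(I+X_1(X_2^*X_2)^{-1}X_1^*\big)^{-1}\to\operatorname{diag}\Big(\frac12,\frac1{1+\zeta}\Big).$$
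Since $\sigma_3\to0$, it follows that
$$A^*XX^\dagger A-\operatorname{diag}\Big(\frac12,\frac{\zeta^2}{1+\zeta},0,\dots,0\Big)\to0.$$
Thus $\angle(v_1,\hat v_1)\to0$ and $\angle(v_2,\hat v_2)\to0$. For fixed $N$, Algorithm 5.1 applied to right subspaces with $W=\hat v_1$ returns $\hat\delta\to0$.

However, $\hat\sigma_1^2\to1/2<\sigma_2^2$, so the separation $\hat\sigma_1>\sigma_2$ required by the usual residual form of Wedin's theorem [13] fails. The gap-dependent bound on $\sin\angle(V_k,\hat V_k)$ in [3, Sec. 5] does apply. With $E_{32}=(I-XX^\dagger)A[\hat v_2,\dots,\hat v_l]$, its right-hand side is at least
$$\frac{\|E_{32}\|_2^2}{\sigma_1^2-\hat\sigma_2^2}\ge\frac{\|A\hat v_2\|_2^2-\hat\sigma_2^2}{1-\hat\sigma_2^2}\to\frac\zeta{1+\zeta-\zeta^2}>0.98.$$

## 7. Discussion, Limitations, and Future Directions

For the leading subspaces of the Gaussian randomized SVD, reproducibility and accuracy are equivalent up to absolute constants. The canonical angles can therefore be estimated and certified without spectral information.

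The confidence bound costs $N$ additional runs, while the single-run bound in Corollary 4.2 holds only in expectation. The analysis assumes exact arithmetic, and we report no numerical experiments. The bound (4.1) is sharp, but we do not claim that the constants 12, 4, and 2/3 are.

We do not know whether $p_i\ge p_j$ always holds for $i\le k<j$. If it does, then $\mathcal E\le\mathcal V$ in general. Block Krylov methods are another open case. They share the sign symmetry (2.2), but the proof of Lemma A.2 does not apply to them.

## Appendix A. Technical Lemmas

**Lemma A.1 (No ties).** *Under (2.1), if $l>k$, then $\hat\lambda_k>\hat\lambda_{k+1}$ almost surely.*

*Proof.* Delete the coordinates with $f_j=0$ and put $C(z)=F^2(B-zI)$. The numbers of Ritz values above $z$ and equal to $z$ are the numbers of positive and zero eigenvalues of $G^*C(z)G$.

Where $G$ has full column rank and $z$ is not an eigenvalue of $B$, the matrix $C(z)G$ has full column rank. There the map $(G,z)\mapsto G^*C(z)G$ is a submersion into the Hermitian matrices. The Hermitian matrices of nullity at least 2 form finitely many manifolds of real codimension at least 3. Their preimage therefore projects to a null set of matrices $G$.

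It remains to exclude a tie at one of the finitely many eigenvalues $z$ of $B$. Interlacing forces $z\le\lambda_{k+1}<\lambda_k$, so $C(z)$ has at least $k$ positive entries. If $\operatorname{rank}C(z)\ge l$, then $\det(G^*C(z)G)$ is a nonzero polynomial in the real coordinates of $G$, and almost surely $z$ is not a Ritz value. Otherwise, the rows of $G$ at the nonzero entries of $C(z)$ are almost surely linearly independent. Then $G^*C(z)G$ has at least $k$ positive eigenvalues, and $\hat\lambda_k>z$. ∎

**Lemma A.2 (Comparison of wanted and unwanted directions).** *Assume (2.1), fix $i\le k<j$, and define $P',P''$ from $i$ as in Section 2.3. Then*

*(a)* $p_j\le p_i+p_i''+p_j''$;

*(b)* $\mathbb E\min\{1,\,2P_{ii}-P_{jj}+P''_{jj}\}\ge0$.

The idea is to rotate rows $i$ and $j$ of $G$, which preserves its law. If the output consistently favored $j$ over $i$, the rotation would increase a potential built from the Ritz values on average, which is impossible over a full turn.

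*Proof.* If $f_j=0$, then $P_{jj}=0$ and both claims are trivial. So let $\tau=f_j^2/f_i^2\in(0,1)$.

**A quadratic form preserved by the rotation.** Let $R_t$ and $M_t$ be the identity outside coordinates $i,j$, and on those coordinates let
$$R_t=\begin{pmatrix}\cos t&\sin t\\-\sin t&\cos t\end{pmatrix},\qquad M_t=\begin{pmatrix}\cos t&\tau^{-1/2}\sin t\\-\tau^{1/2}\sin t&\cos t\end{pmatrix}.$$
Then $FR_t=M_tF$, so replacing $G$ by $R_tG$ replaces $\mathcal X$ by $M_t\mathcal X$. Set
$$\mu=\frac{\lambda_i-\tau\lambda_j}{1-\tau}>\lambda_i,\qquad H=\mu I-B.$$
The $\{i,j\}$ block of $H$ is a multiple of $\operatorname{diag}(\tau,1)$. Consequently,
$$M_t^*HM_t=H,\qquad H\succeq0\ \text{ on }\ker\Pi_{i-1}. \tag{A.1}$$

**A potential.** Since $\hat\lambda_a\le\lambda_{k+1}<\mu$ for $a>k$, we may define
$$\Phi(\mathcal X)=\sum_{a=k+1}^l\log(\mu-\hat\lambda_a),\qquad\Psi(G)=\Phi(\mathcal X)+\log\det(G^*F^2G).$$
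The numbers $\mu-\hat\lambda_a$ in this sum are the $l-k$ largest eigenvalues of the compression of $H$ to $\mathcal X$. For a subspace $\mathcal T$ with orthonormal basis $Q$, put $L_t(\mathcal T)=\log\det(Q^*M_t^*M_tQ)$. Empty determinants equal 1.

Let $Y'$ and $Z$ be orthonormal bases of $\mathcal Y'$ and $\mathcal Z$. Choose $C$ so that the columns of $T=M_t(Z+Y'C)$ are orthogonal to $M_t\mathcal Y'$. The Schur complement formula gives
$$\log\det(T^*T)=L_t(\mathcal Y'\oplus\mathcal Z)-L_t(\mathcal Y').$$
The Ritz spaces $\mathcal Y$ and $\mathcal Z$ are $H$-orthogonal, so $Z^*HY'=0$. By (A.1),
$$T^*HT=Z^*HZ+C^*Y'^*HY'C\succeq Z^*HZ\succ0.$$
The range of $T$ is an $(l-k)$-dimensional subspace of $M_t\mathcal X$. Cauchy interlacing therefore gives
$$\Phi(M_t\mathcal X)\ge\log\frac{\det(T^*HT)}{\det(T^*T)}\ge\Phi(\mathcal X)-L_t(\mathcal Y'\oplus\mathcal Z)+L_t(\mathcal Y').$$
The second term of $\Psi$ changes by exactly $L_t(\mathcal X)$. Hence
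$$\Psi(R_tG)-\Psi(G)\ge\Gamma_t(G):=L_t(\mathcal X)-L_t(\mathcal Y'\oplus\mathcal Z)+L_t(\mathcal Y').$$

Take $t=\pm2\pi/\nu$ for a positive integer $\nu$, and sum this inequality over $G,R_tG,\dots,R_t^{\nu-1}G$. The left side telescopes to zero. The terms on the right are bounded and identically distributed, so
$$\mathbb E\,\Gamma_t\le0\qquad\text{for }t=\pm2\pi/\nu. \tag{A.2}$$

**Expansion to second order.** Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\psi(S)=\frac12\operatorname{tr}(SJSJ)$. The only nonzero block of $M_t^*M_t-I$ is
$$K_t=t\,\frac{1-\tau}{\sqrt\tau}\,J+t^2\,\frac{1-\tau}\tau\operatorname{diag}(-\tau,1)+O(|t|^3).$$
If $S$ is the $\{i,j\}$ block of the projector onto $\mathcal T$, then $L_t(\mathcal T)=\log\det(I_2+SK_t)$. Uniformly over $0\preceq S\preceq I_2$, we obtain
$$\frac{L_t(\mathcal T)+L_{-t}(\mathcal T)}2=t^2\,\frac{1-\tau}\tau\big[S_{22}-\tau S_{11}-(1-\tau)\psi(S)\big]+O(|t|^3).$$

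Now let $S,S',S''$ be these blocks for $\mathcal X,\mathcal Y',\mathcal Y''$. The block for $\mathcal Y'\oplus\mathcal Z$ is $S-S''$, and the block of $P$ is $S'+S''$. Average (A.2) over the two signs, divide by $t^2(1-\tau)/\tau$, and let $\nu\to\infty$. This gives
$$p_j-\tau p_i\le(1-\tau)\,\mathbb E\big[\psi(S)-\psi(S-S'')+\psi(S')\big].$$

Any $2\times2$ matrix with $0\preceq E\preceq I_2$ satisfies $0\preceq JEJ\preceq I_2$ and $\psi(E)=E_{11}E_{22}+\operatorname{Re}(E_{12}^2)$. Hence
$$0\le\psi(E)\le\min\{\tfrac12\operatorname{tr}E,\ 2E_{11}\}. \tag{A.3}$$
In particular, $\psi(S)-\psi(S-S'')=\operatorname{tr}(S''JSJ)-\psi(S'')\le\operatorname{tr}S''$. We conclude that $\mathbb E\,\Xi\ge0$, where
$$\Xi=\tau P_{ii}-P_{jj}+(1-\tau)\big(\psi(S')+\operatorname{tr}S''\big).$$

**The two inequalities.** The first upper bound in (A.3) gives
$$\Xi\le\frac{1+\tau}2(P_{ii}-P_{jj})+\frac{1-\tau}2(P''_{ii}+P''_{jj}).$$
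Taking expectations proves (a). Since $P''\preceq P$, the same display gives $\Xi\le P_{ii}\le1$. The second upper bound in (A.3) gives $\Xi\le2P_{ii}-P_{jj}+P''_{jj}$. These two pointwise bounds and $\mathbb E\,\Xi\ge0$ prove (b). ∎
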